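\documentclass[preprint,3p]{elsarticle}

\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[hidelinks]{hyperref}
\biboptions{sort&compress}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\N}{\mathbb N}
\newcommand{\R}{\mathbb R}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Pre}{Pre}
\renewcommand{\labelenumi}{(\roman{enumi})}
\numberwithin{equation}{section}

\begin{document}
\begin{frontmatter}
\title{A Direct Proof of the Nonemptiness Criterion for the Maximal Robust
Positively Invariant Set of Stable Linear Difference Inclusions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This article gives a short, self-contained proof of a theorem of Wang and
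Axehill. For a uniformly exponentially stable linear difference inclusion with
a closed state constraint set, the maximal robust positively invariant set is
nonempty exactly when the Kuratowski upper limit of the disturbance-reachable
sets satisfies the constraint. One implication is a single inequality, and the
other is a single limit. The proof uses no fixed-point theorem, no compactness
argument, and no prior construction of a minimal invariant set. It does not
need the original assumption that the disturbances are bounded, and it shows
that nonemptiness is decided by one explicit point. The description of the
minimal closed invariant set becomes a corollary. The same authors' bound on
the determination index, which assumes a closed invariant set with a positive
constraint margin and a bounded iterate, is recovered with the same constants.
\end{abstract}

\begin{keyword}
Set invariance \sep linear difference inclusions \sep nonemptiness \sep
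finite determination
\end{keyword}
\end{frontmatter}

\section{Introduction}

\subsection{Background and Related Work}

The maximal robust positively invariant set of a constrained system collects
the states from which no realization of the uncertainty can cause a constraint
violation \cite{BM}. Two questions precede any attempt to compute it: whether
it contains a point, and whether finitely many steps of a set iteration
produce it. The classical treatments are \cite{GT} for deterministic linear
systems and \cite{KG} for linear systems with additive disturbances. Polytopic
matrix uncertainty with disturbances is considered in \cite{DB}, and
constrained switching in \cite{ASJ}.

Wang and Axehill \cite{WA} recently addressed both questions for arbitrary
uniformly exponentially stable matrix families. For bounded disturbances and a
closed constraint set $\mc X$, they proved that the maximal set $\mc M$ is
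nonempty if and only if $\mc X$ contains the Kuratowski upper limit $\mc R$ of
the sets reachable from the origin \cite[Theorem~4]{WA}. This exact criterion
is taken here as their main theorem. Its companion \cite[Theorem~5]{WA} gives
sufficient conditions for finite determination, with an explicit bound. Their
proof of the criterion first shows that $\mc R$ is nonempty, compact,
invariant, and minimal among nonempty closed invariant sets. It also shows that
$\mc M$, obtained from the Knaster--Tarski theorem, is closed, so that
minimality applies to it. The polytopic criterion in \cite{DB} likewise passes
through the minimal invariant set, using \cite{Kouramas}.

Minimal invariant sets can be constructed in other ways. Hutchinson
\cite{Hutchinson} uses a contraction on a space of sets, and set dynamics are
applied to disturbed control systems in \cite{AR}. Closer to this article are
the constructions that start from fixed points of individual maps. In the
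theory of Lasota and Myjak \cite{LM96,LM00}, one contractive map in a family
suffices to produce a least closed invariant set, which is then generated by
forward iteration; see \cite[Theorem~6.3]{MS} and the review \cite{LSS}.
Barrozo and Molter \cite[Theorem~2.2]{BaM} obtain the least invariant set of a
countable family of contractions from fixed points of compositions, without a
boundedness assumption. Della Rossa, Egidio, and Jungers \cite[Theorem~1]{DEJ}
obtain the minimal invariant set of a stable continuous-time switched affine
system as the closure of the set reachable from the equilibrium of one mode.

\subsection{Scope and Main Contributions}

The first contribution is a proof of the nonemptiness criterion that bypasses
the minimal invariant set (Theorem~\ref{thm:nonempty}). It compares
trajectories directly with $\mc X$ and uses nothing about $\mc R$ except its
definition. Uniform exponential stability and closedness of $\mc X$ are
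assumed, while the disturbance set may be any nonempty set. Under these
assumptions, the proof also shows that $\mc M$ is nonempty exactly when it
contains the equilibrium of one arbitrarily chosen matrix--disturbance pair.

The second contribution is a short derivation of the other theorems of
\cite{WA}. The minimality of $\mc R$ now follows from the criterion
(Corollary~\ref{cor:minimal}). The finite-determination theorem is proved under
its original hypotheses without fixed-point theory or stopping tests
(Theorem~\ref{thm:finite}). The gain for that theorem is modest, because its
one estimate is the same as in \cite{WA}.

The individual ingredients are known. The description of $\mc M$ by
trajectories is classical \cite{GT,KG}. The comparison of two trajectories
driven by the same uncertainty is used in \cite[Appendices~B and~C]{WA}. The
idea of starting from the equilibrium of one map is that of
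\cite{LM96,LM00,DEJ}. What is contributed here is their direct combination,
which removes the intermediate results. No result of the cited works is
assumed in the proofs.

\subsection{Organization}

Section~\ref{sec:prelim} fixes the setting. Section~\ref{sec:main} contains the
results and their proofs. Section~\ref{sec:discussion} compares the argument
with earlier ones and derives an emptiness test, and
Section~\ref{sec:conclusion} closes the article. The Appendix proves a
supplementary proposition on which neither theorem depends.

\section{Preliminaries and Linear Difference Inclusions}
\label{sec:prelim}

\subsection{Notation}

Let $\N=\{0,1,\ldots\}$. A norm $\|\cdot\|$ on $\R^n$ is fixed, with closed
unit ball $\mathbb B$, and matrices carry the induced norm. Closure is written
$\cl$, and $+$ between sets is the Minkowski sum. For nonempty
$\mc S\subseteq\R^n$, the function $\dist(x,\mc S):=\inf_{s\in\mc S}\|x-s\|$ is
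continuous in $x$ and vanishes exactly on $\cl(\mc S)$. Empty matrix products
equal $I$, and $0^0=1$.

\subsection{Linear Difference Inclusion}

Throughout, $\mathscr A\subseteq\R^{n\times n}$ and $\mc W\subseteq\R^n$ are
nonempty, and $\mc X\subseteq\R^n$ is the state constraint set. The dynamics
are
\begin{equation}
    x^+\in\mc F(x):=\{Ax+w:\ A\in\mathscr A,\ w\in\mc W\},
\end{equation}
and $\mc F(\mc S):=\bigcup_{x\in\mc S}\mc F(x)$. Let $\mc G_k$ be the set of
compositions of $k$ maps of the form $x\mapsto Ax+w$ with $A\in\mathscr A$ and
$w\in\mc W$. Its elements are the maps
\begin{equation}
\label{eq:g}
    g(x)=A_{k-1}\cdots A_0\,x+\sum_{i=0}^{k-1}A_{k-1}\cdots A_{i+1}w_i,
    \qquad A_i\in\mathscr A,\quad w_i\in\mc W.
\end{equation}
The set $\mc G_0$ consists of the identity, and
$\mc G:=\bigcup_{k\in\N}\mc G_k$. Composing an element of $\mc G_k$ with an
element of $\mc G_j$ gives an element of $\mc G_{k+j}$.

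The family $\mathscr A$ is \emph{uniformly exponentially stable}, with
constants $c\geq1$ and $\rho\in[0,1)$, when every product of $k$ of its members
has norm at most $c\rho^k$. In that case, \eqref{eq:g} gives
\begin{equation}
\label{eq:lip}
    \|g(x)-g(y)\|\leq c\rho^k\|x-y\|,
    \qquad g\in\mc G_k,\quad x,y\in\R^n.
\end{equation}

\section{The Maximal Robust Positively Invariant Set}
\label{sec:main}

\subsection{Definition and Characterization}

\begin{definition}
A set $\mc S\subseteq\R^n$ is \emph{invariant} if
$\mc F(\mc S)\subseteq\mc S$, and \emph{robust positively invariant} if also
$\mc S\subseteq\mc X$. A robust positively invariant set that contains all the
others is called \emph{maximal}.
\end{definition}

\begin{proposition}
\label{prop:M}
The maximal robust positively invariant set exists and equals
\begin{equation}
\label{eq:M}
    \mc M:=\{x\in\R^n:\ g(x)\in\mc X\ \text{for every }g\in\mc G\}.
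\end{equation}
\end{proposition}

\begin{proof}
Taking $g$ to be the identity gives $\mc M\subseteq\mc X$. If $x\in\mc M$ and
$f\in\mc G_1$, then $f(x)\in\mc M$, because $g\circ f\in\mc G$ for every
$g\in\mc G$. Finally, a robust positively invariant set $\mc S$ satisfies
$g(\mc S)\subseteq\mc S\subseteq\mc X$ for every $g\in\mc G$, so
$\mc S\subseteq\mc M$.
\end{proof}

\subsection{Nonemptiness}

As in \cite{WA}, the disturbance-reachable sets and their Kuratowski upper
limit are
\begin{equation}
\label{eq:R}
    \mc R_k:=\{g(0):g\in\mc G_k\},
    \qquad
    \mc R:=\bigcap_{\ell\geq1}\cl\Bigl(\bigcup_{k\geq\ell}\mc R_k\Bigr).
\end{equation}
Choose any $A_*\in\mathscr A$ and $w_*\in\mc W$, and put $f_*(x):=A_*x+w_*$.
Under uniform exponential stability, $\|A_*^i\|\leq c\rho^i$, so the Neumann
series converges and
\begin{equation}
\label{eq:p}
    f_*^j(0)=\sum_{i=0}^{j-1}A_*^iw_*
    \ \longrightarrow\ p:=(I-A_*)^{-1}w_*
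    \qquad\text{as }j\to\infty.
\end{equation}
For bounded $\mc W$, the equivalence of (i) and (ii) below is
\cite[Theorem~4]{WA}.

\begin{theorem}
\label{thm:nonempty}
Let $\mathscr A$ be nonempty and uniformly exponentially stable, let $\mc W$ be
nonempty, and let $\mc X$ be closed. The following are equivalent:
\begin{enumerate}
    \item $\mc M\neq\emptyset$;
    \item $\mc R\subseteq\mc X$;
    \item $p\in\mc M$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i)$\Rightarrow$(ii). Let $x\in\mc M$. For $k\geq\ell$ and $g\in\mc G_k$, we
have $g(x)\in\mc X$, so \eqref{eq:lip} gives
\begin{equation}
\label{eq:necessity}
    \dist(g(0),\mc X)\leq\|g(0)-g(x)\|\leq c\rho^\ell\|x\|.
\end{equation}
Thus $\dist(\cdot,\mc X)\leq c\rho^\ell\|x\|$ on $\bigcup_{k\geq\ell}\mc R_k$,
hence on its closure, and hence on $\mc R$. Letting $\ell\to\infty$ yields
$\mc R\subseteq\cl(\mc X)=\mc X$.

(ii)$\Rightarrow$(iii). Let $g\in\mc G_k$. By \eqref{eq:p} and the continuity
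of $g$,
\begin{equation}
\label{eq:sufficiency}
    g(p)=\lim_{j\to\infty}g\bigl(f_*^j(0)\bigr)\in\mc R,
\end{equation}
where the membership holds because the $j$th term lies in $\mc R_{k+j}$. Hence
$g(p)\in\mc X$ for every $g\in\mc G$, that is, $p\in\mc M$.

(iii)$\Rightarrow$(i) is immediate.
\end{proof}

The set $\mc R$ does not depend on $\mc X$, so its properties can be read off
from Theorem~\ref{thm:nonempty} by varying the constraint set. This recovers
\cite[Proposition~2]{WA}.

\begin{corollary}
\label{cor:minimal}
If $\mathscr A$ is uniformly exponentially stable, then
$\mc R=\cl\{g(p):g\in\mc G\}$, and $\mc R$ is the least nonempty closed
invariant set. If, in addition, $\mc W$ is bounded, then $\mc R$ is compact.
\end{corollary}

\begin{proof}
Let $\mc S$ be nonempty, closed, and invariant. For the constraint set
$\mc X=\mc S$, the maximal set is $\mc S$ itself, so
Theorem~\ref{thm:nonempty} gives $\mc R\subseteq\mc S$. The set
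$\{g(p):g\in\mc G\}$ is invariant, and by continuity so is its closure $\mc O$.
Therefore $\mc R\subseteq\mc O$. Conversely, \eqref{eq:sufficiency} was derived
without reference to $\mc X$ and $\mc R$ is closed, so $\mc O\subseteq\mc R$.
Finally, if $\|w\|\leq\bar w$ on $\mc W$, then \eqref{eq:g} gives
$\|g(0)\|\leq c\bar w/(1-\rho)$ for all $g\in\mc G$, so the closed set $\mc R$
is bounded.
\end{proof}

\subsection{Equivalent Recursions and Stopping Tests}

No stability or closedness assumption is made in this subsection. Let
$\Pre(\mc S):=\{x:\mc F(x)\subseteq\mc S\}$ and, for $k\in\N$, define
\begin{equation}
\label{eq:Xk}
    \mc Y_k:=\{x:\ g(x)\in\mc X\ \text{for every }g\in\mc G_k\},
    \qquad
    \mc X_k:=\bigcap_{j=0}^k\mc Y_j.
\end{equation}
The sets $\mc X_k$ decrease from $\mc X_0=\mc Y_0=\mc X$, and their
intersection is $\mc M$ by \eqref{eq:M}. They are the iterates studied in
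\cite{WA}.

\begin{proposition}
\label{prop:recursions}
For every $k\in\N$,
\begin{equation}
\label{eq:recursions}
    \mc X_{k+1}
    =\Pre(\mc X_k)\cap\mc X
    =\Pre(\mc X_k)\cap\mc X_k
    =\mc X_k\cap\mc Y_{k+1}.
\end{equation}
Hence these three recursions, called standard, self-restricted, and incremental
in \cite{WA}, all generate $\{\mc X_k\}_{k\in\N}$ when started from $\mc X$.
\end{proposition}

\begin{proof}
The elements of $\mc G_{j+1}$ are the maps $g\circ f$ with $g\in\mc G_j$ and
$f\in\mc G_1$, so $\Pre(\mc Y_j)=\mc Y_{j+1}$. Since $\Pre$ commutes with
intersections, $\Pre(\mc X_k)=\mc Y_1\cap\cdots\cap\mc Y_{k+1}$. Every
expression in \eqref{eq:recursions} therefore equals
$\mc Y_0\cap\cdots\cap\mc Y_{k+1}$.
\end{proof}

For completeness, the next proposition recovers \cite[Theorems~1--3]{WA}. It is
proved in the Appendix and is not used elsewhere. Write
$\mc F^{-1}(\mc S):=\Pre(\mc S)\cap\mc X$.

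\begin{proposition}
\label{prop:supplement}
The following statements hold.
\begin{enumerate}
    \item The set $\mc M$ is the greatest fixed point of $\mc F^{-1}$ and the
    union of all sets $\mc S$ with $\mc S\subseteq\mc F^{-1}(\mc S)$.
    \item If $\mc M\subseteq\mc P_0\subseteq\mc X$ and
    $\mc P_{k+1}:=\mc F^{-1}(\mc P_k)$, then $\bigcap_{k\in\N}\mc P_k=\mc M$.
    If also $\mc P_1\subseteq\mc P_0$, then the sets $\mc P_k$ decrease.
    \item For each $k\in\N$, the equality $\mc M=\mc X_k$ is equivalent to each
    of the inclusions $\mc X_k\subseteq\mc X_{k+1}$,
    $\mc X_k\subseteq\Pre(\mc X_k)$, and $\mc X_k\subseteq\mc Y_{k+1}$.
\end{enumerate}
\end{proposition}

\subsection{Finite Determination}

The set $\mc M$ is \emph{finitely determined} if it equals some $\mc X_k$, and
the least such $k$ is the \emph{determination index}. The next statement is
\cite[Theorem~5]{WA}. It requires neither closedness of $\mc X$ nor boundedness
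of $\mc W$.

\begin{theorem}
\label{thm:finite}
Let $\mathscr A$ be uniformly exponentially stable with constants $c$ and
$\rho$. Let $\mc S$ be a nonempty closed invariant set with
$\mc S+\varepsilon\mathbb B\subseteq\mc X$ for some $\varepsilon>0$, and let
$\mc X_{\bar k}$ be bounded for some $\bar k\in\N$. Then $\mc M$ is nonempty,
the number $\beta:=\sup_{x\in\mc X_{\bar k}}\dist(x,\mc S)$ lies in
$[0,\infty)$, and
\begin{equation}
\label{eq:q}
    \mc M=\mc X_{q-1}
    \quad\text{for every integer }q\geq\bar k+1
    \text{ with }c\rho^q\beta\leq\varepsilon.
\end{equation}
In particular, $\mc M$ is finitely determined. An admissible choice is
$q=\bar k+1$ if $\rho\beta=0$, and otherwise
\begin{equation}
    q=\max\left\{\bar k+1,\
    \left\lceil\frac{\ln(c\beta/\varepsilon)}{\ln(1/\rho)}\right\rceil\right\}.
\end{equation}
\end{theorem}

\begin{proof}
Proposition~\ref{prop:M} gives
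$\emptyset\neq\mc S\subseteq\mc M\subseteq\mc X_{\bar k}$, and the last set is
bounded, so $0\leq\beta<\infty$. Let $q$ be as in \eqref{eq:q} and let
$x\in\mc X_{q-1}\subseteq\mc X_{\bar k}$. A nearest point $s$ of the closed set
$\mc S$ satisfies $\|x-s\|\leq\beta$. Take any $g\in\mc G_k$. If $k<q$, then
$g(x)\in\mc X$ by \eqref{eq:Xk}. If $k\geq q$, then \eqref{eq:lip} gives
\[
    g(x)\in g(s)+c\rho^q\beta\,\mathbb B
    \subseteq\mc S+\varepsilon\mathbb B\subseteq\mc X.
\]
Hence $x\in\mc M$. Since $\mc M\subseteq\mc X_{q-1}$ always holds,
\eqref{eq:q} follows. The stated choices of $q$ come from solving
$c\rho^q\beta\leq\varepsilon$.
\end{proof}

\section{Comparison and Algorithmic Consequence}
\label{sec:discussion}

\subsection{Comparison with Earlier Arguments}

The complete proof of Theorem~\ref{thm:nonempty} consists of
Proposition~\ref{prop:M}, the elementary relations \eqref{eq:lip} and
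\eqref{eq:p}, and the two steps \eqref{eq:necessity} and
\eqref{eq:sufficiency}. Table~\ref{tab:comparison} records what becomes of each
step of the original proof. Boundedness of $\mc W$ enters that proof through
the compactness argument in the third row, which explains why the assumption
can be dropped.

\begin{table}[htbp]
\centering
\caption{Steps in the two proofs of the nonemptiness criterion.}
\label{tab:comparison}
\small
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{@{}p{0.50\linewidth}p{0.44\linewidth}@{}}
\hline
Step in \cite{WA} & Counterpart in this article\\
\hline
Existence of $\mc M$ by the Knaster--Tarski theorem
    & The formula \eqref{eq:M}\\
Closedness of $\mc M$
    & Not needed\\
Uniform bound on the sets $\mc R_k$ and Cantor's intersection theorem
    & Not needed; the point $p$ is explicit\\
Invariance of $\mc R$, by choosing an approximating sequence for each of its
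points
    & Not needed; the explicit limit \eqref{eq:sufficiency} suffices\\
Minimality of $\mc R$, by comparing trajectories along such sequences
    & The inequality \eqref{eq:necessity}, applied directly to $\mc X$\\
\hline
\end{tabular}
\end{table}

The constructions in \cite{Hutchinson,AR,LM96,LM00,BaM,DEJ} concern minimal
invariant sets or attractors in their own settings. To deduce the criterion
from one of them, one would adapt the construction, prove invariance and
minimality of the resulting set, identify it with the upper limit
\eqref{eq:R}, and compare it with the closure of $\mc M$. For example, the
closest construction, that of \cite{DEJ}, moves an equilibrium to the origin so
that the reachable sets become nested. It bounds them with a converse Lyapunov
norm, and then verifies invariance and minimality separately. The sets
$\mc R_k$ start from the given origin and need not increase, so the
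identification with $\mc R$ would be a further step. The proof of
Theorem~\ref{thm:nonempty} needs no such intermediate set.

\subsection{A One-Point Emptiness Test}

The algorithms of \cite{WA} report $\mc M=\emptyset$ when an iterate becomes
empty. Statement (iii) of Theorem~\ref{thm:nonempty} supplies another test.

\begin{corollary}
\label{cor:test}
Let $\mathscr A$ be uniformly exponentially stable and let $\mc X$ be closed.
Then $\mc M=\emptyset$ if and only if $p\notin\mc X_k$ for some $k\in\N$.
\end{corollary}

\begin{proof}
By Theorem~\ref{thm:nonempty}, $\mc M$ is empty exactly when
$p\notin\mc M=\bigcap_{k\in\N}\mc X_k$.
\end{proof}

For a polyhedral iterate $\mc X_k=\{x:H_kx\leq h_k\}$, this test evaluates
$H_kp\leq h_k$ in place of a feasibility linear program. It detects emptiness
no later than the test $\mc X_k=\emptyset$, and it can succeed when that test
never does.

\begin{remark}
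Take $n=1$, $\mathscr A=\{1/2\}$, $\mc W=[1,\infty)$, and $w_*=1$. Then $p=2$,
$\mc R_k=[2-2^{1-k},\infty)$, and $\mc R=[2,\infty)$. For $\mc X=[a,\infty)$,
the set $\mc M$ is nonempty exactly when $a\leq2$, so both outcomes occur with
unbounded disturbances. For $a>2$, the iterates
$\mc X_k=[2+2^k(a-2),\infty)$ are never empty and never stationary, whereas
$p\notin\mc X_0$ certifies emptiness at once. The bounded set $\mc W=[1,2]$
gives the same iterates. Finally, for $\mc X=(2,\infty)$ one has
$\mc M=\mc X$ although $\mc R\not\subseteq\mc X$, so closedness of $\mc X$
cannot be omitted from Theorem~\ref{thm:nonempty}.
\end{remark}

\section{Conclusion}
\label{sec:conclusion}

For uniformly exponentially stable linear difference inclusions with closed
state constraints, the nonemptiness criterion of \cite{WA} rests on two
observations. If all trajectories from some state are admissible, then the
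trajectories from the origin approach the constraint set uniformly. Conversely,
every state reachable from the equilibrium $p$ is a limit of states reachable
from the origin at arbitrarily late times. Neither observation involves a bound
on the disturbances, and together they also yield the minimal closed invariant
set and a one-point emptiness test. The second observation uses the freedom to
repeat one matrix--disturbance pair indefinitely, and would have to be modified
for constrained switching.

\section*{Appendix}

\subsection*{Proof of Proposition~\ref{prop:supplement}}

(i) As in the proof of Proposition~\ref{prop:recursions},
$\Pre(\mc M)=\bigcap_{j\geq1}\mc Y_j$, so $\mc F^{-1}(\mc M)=\mc M$. The
inclusion $\mc S\subseteq\mc F^{-1}(\mc S)$ says that $\mc S$ is robust
positively invariant. By Proposition~\ref{prop:M}, every such set, and in
particular every fixed point, is contained in $\mc M$.

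(ii) The operator $\mc F^{-1}$ preserves inclusions, fixes $\mc M$, and maps
$\mc X_k$ to $\mc X_{k+1}$. Induction gives
$\mc M\subseteq\mc P_k\subseteq\mc X_k$, and intersecting over $k$ proves the
first claim. Applying $\mc F^{-1}$ repeatedly to $\mc P_1\subseteq\mc P_0$
proves the second.

(iii) The three inclusions are equivalent by \eqref{eq:recursions}. Since
$\mc X_k\subseteq\mc X$, the second says that $\mc X_k$ is robust positively
invariant. As $\mc M\subseteq\mc X_k$, Proposition~\ref{prop:M} shows that this
holds exactly when $\mc X_k=\mc M$.
\hfill$\square$

\end{document}
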